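# Does the Generator Find the Student's Errors? Convergent Data-free Knowledge Transfer via Logarithmic Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

In data-free compression, a generator searches for inputs on which a student disagrees with its teacher. We ask whether this search succeeds when both players follow gradients. With the usual update it can fail completely: for a linear layer, almost no initialization converges to the teacher, whatever the learning rates, although both gradients vanish. We then let the generator ascend the *logarithm* of the objective. Under a condition that we verify for a layer trained with the KL divergence, the loss that the generator finds is, on average, within a constant factor of the worst case. This holds from almost every initialization and at every ratio of learning rates. For a softmax layer it gives linear convergence to the teacher at a rate independent of the input dimension. For a linear layer we compute the exact rate and show that no generator can improve on it once the generator's learning rate passes an explicit threshold. We also prove linear convergence of the discrete alternating algorithm without any separation of time scales.

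## 1 Introduction

A trained network often has to be compressed without access to its training set. Adversarial knowledge transfer replaces the missing data with a generator, which is rewarded for producing inputs on which the compact student and the teacher differ [MS19, F+19]. Zhu et al. [Z+20] combine this game with quantization and pruning. They also analyze it, proving linear convergence to a stationary point under a two-sided Polyak–Łojasiewicz (PL) condition.

Stationarity says little in this game, because the discrepancy is nonnegative. Once the student fits the current synthetic inputs, the generator sits at a global *minimum* of its own payoff. Both gradients are then zero, however wrong the student is elsewhere. We therefore ask a different question: **does a generator trained by gradient ascent keep finding the student's errors, and can it do so faster than random noise?**

### Contributions

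- We observe that the two-sided PL condition holds for a nonnegative objective only if the objective does not depend on the generator.
- We show that plain ascent has spurious attractors for general smooth networks. For a linear layer we determine its worst-case error floor exactly. With weight decay it has a stable equilibrium whose error does not shrink with the penalty.
- We prove global guarantees for logarithmic ascent, with no concavity, PL condition or time-scale separation. The proof shows that phase-space volume expands whenever the generator misses a large error.
- For a linear layer with $k$ outputs, $d$ inputs and latent dimension $r$ dividing $k$, we obtain the exact exponent $\min(\alpha r,2\beta)/k$. Here $\alpha$ and $\beta$ are the learning rates of the student and the generator. The best exponent of any generator is $\alpha r/k$, and isotropic noise gives $\alpha r/d$.
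- With constant step sizes, the alternating algorithm reaches relative error $\varepsilon$ in $O(k\log(1/\varepsilon))$ rounds after a burn-in. This order is optimal.

## 2 Related Works

**Data-free Knowledge Transfer.** The game is due to [MS19, F+19]. Fang et al. [F+19] noticed that KL and squared losses give the generator vanishing gradients, and Truong et al. [T+21] studied this effect further. Both recommend an $\ell_1$ loss, and neither proves convergence. Fang et al. also use the payoff $\log(1+\text{loss})$ to damp *large* losses. Our payoff amplifies small ones, in the spirit of the non-saturating GAN objective [G+14]. Our linear model plays the role that the Dirac-GAN [MGN18] plays for GANs.

**Minimax Optimization.** The closest guarantee for this game is the pruning theorem of [Z+20], which builds on [YKH20]. Two-sided PL conditions also underlie recent results on neural games [PV25], although they do not by themselves make descent–ascent flows converge [Mou26]. General results for convex–nonconcave problems give stationarity [X+23]. We know of no earlier proof of convergence *to the teacher* against a generator trained by gradient ascent.

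**Volumes and Invariants.** Volume arguments have been used to prove recurrence and chaos in games [FVP19, CP19]. Our use of a density to obtain an almost-everywhere guarantee follows the idea of Rantzer's dual Lyapunov theorem [Ran01]. Our exact rates use the invariance of the controllability determinant under feedback, a classical fact of linear control (see [Won67]). In the linear model the generator follows a time-changed Oja flow [Oja82].

## 3 The Data-free Game

### 3.1 Plain and Logarithmic Ascent

The student has parameters $\theta\in\mathbb R^n$. The generator's normalized parameters $\omega$ lie on a compact Riemannian manifold $\Omega$ without boundary. The objective $\mathcal L(\theta,\omega)\ge0$ is smooth and includes any penalty. We write
$$V(\theta)=\max_\omega\mathcal L(\theta,\omega),\qquad V^\star=\inf_\theta V(\theta).$$
The student follows $\dot\theta=-\alpha\nabla_\theta\mathcal L$. We compare two generators:
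$$\text{plain: }\ \dot\omega=\beta\nabla_\omega\mathcal L,\qquad\qquad\text{logarithmic: }\ \dot\omega=\beta\nabla_\omega\log\mathcal L .$$
They have the same best responses. The second only divides the generator's learning rate by the current objective value.

### 3.2 A Linear Layer

Let the teacher and student be $W_\star,W\in\mathbb R^{k\times d}$, and let $E=W-W_\star$. The generator outputs $Gz$, where $z\sim\mathcal N(0,I_r)$ and $G^\top G=I_r$. We assume $d\ge k+r$. Put $P=GG^\top$ and $F=\|EG\|_F^2$. The squared loss is $\mathcal L=F/2$, and the dynamics are
$$\dot E=-\alpha EP,\qquad \dot G=\gamma\,(I-P)E^\top EG.\tag{1}$$
Plain ascent has $\gamma=\beta$, and logarithmic ascent has $\gamma=2\beta/F$. Define
$$R=EG,\qquad H=EE^\top,\qquad N=H-RR^\top=E(I-P)E^\top,\qquad h=\operatorname{tr}H.$$
Thus $R$ is the error that the generator sees, and $N$ describes the error that it misses.

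When $k=pr$ for an integer $p$, we use the Krylov determinant
$$K=\det[R,HR,\dots,H^{p-1}R],\qquad B=\log\big(h_0^{kp/2}/|K_0|\big).$$
Every statement involving $K$ assumes that $r$ divides $k$. We call an initialization *generic* if $K_0\ne0$ and $N_0\succ0$. Almost every initialization is generic (Lemma A.3).

## 4 Convergence analysis

### 4.1 Plain Ascent

We begin with the hypothesis used in [Z+20].

**Proposition 4.1.** *Let $f\ge0$ have Lipschitz gradient on a Euclidean space and attain its maximum. If $\frac12\|\nabla f\|^2\ge\mu_2(\max f-f)$ everywhere for some $\mu_2>0$, then $f$ is constant.*

Taking $f$ to be the generator's payoff shows that the two-sided PL condition excludes every nontrivial data-free objective. The student's half of the condition is plausible, but it helps to trap the generator.

**Theorem 4.2 (Spurious Attractors).** *Suppose that $\mathcal L(\bar\theta,\bar\omega)=0$ and that $\|\nabla_\theta\mathcal L\|^2\ge2\mu_0\mathcal L$ near this point. Let $\Lambda(\theta)=\max_\omega\|\nabla^2_\omega\mathcal L(\theta,\omega)\|$. If $\beta\Lambda(\bar\theta)<\alpha\mu_0$, then $(\bar\theta,\bar\omega)$ is Lyapunov stable under plain ascent, and all nearby trajectories converge to zeros of $\mathcal L$. Moreover, if $\mathcal L(\theta_\star,\cdot)\equiv0$, then $\Lambda(\theta)=O(\|\theta-\theta_\star\|^2)$.*

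The theorem allows $V(\bar\theta)>0$. Close to the teacher, a faster generator therefore only shrinks the region in which trapping occurs. For a linear layer the failure is global.

**Theorem 4.3 (Error Floor).** *Under plain ascent in (1), the following hold.*

*(a) For every initialization and every $t$,*
$$\|E_t\|_F^2\ \ge\ e^{-(\beta/\alpha)\|E_0\|_F^2}\,\|E_0(I-P_0)\|_F^2 .$$

*(b) The supremum of $\lim_t\|E_t\|_F^2$ over generic initializations equals $k\alpha/\beta$.*

*(c) Let $r=1$ and add $\frac\lambda2\|W\|_F^2$ to $\mathcal L$. Suppose that the two largest singular values of $W_\star$ satisfy $\sigma_1>\sigma_2>0$ and $2\beta\sigma_2^2<\alpha$. For all sufficiently small $\lambda>0$ there is an asymptotically stable equilibrium at which $W$ has rank one and $\|E\|_{\rm op}=\sigma_2$.*

In (c), $V\ge\sigma_2^2/2$ at the equilibrium, whereas $V^\star\le\frac\lambda2\|W_\star\|_F^2$. An arbitrarily weak penalty removes every direction that the generator is not watching.

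### 4.2 Logarithmic Ascent

We replace the PL condition with a condition on the Laplace–Beltrami operator $\Delta_\omega$.

**Assumption 4.4 (Exposure).** On $\Theta\times\Omega$, where $\Theta\subset\mathbb R^n$ is compact, there are $\mu,\nu>0$ such that
$$\Delta_\omega\mathcal L(\theta,\omega)\ \ge\ \mu V(\theta)-\nu\mathcal L(\theta,\omega).$$

In words, wherever the generator sees much less than the worst-case loss, its payoff curves upward on average. Let $\ell>0$ bound $\Delta_\theta\mathcal L+\|\nabla_\theta\mathcal L\|^2/\mathcal L$ from above on the part of $\Theta\times\Omega$ where $\mathcal L>0$. Such a bound always exists (Lemma A.1). Put
$$\Gamma=\frac{\alpha\ell+\beta\nu}{\beta\mu}.$$

**Theorem 4.5 (Global Guarantee).** *Suppose Assumption 4.4 holds, and let $\alpha,\beta>0$ be arbitrary. For almost every initialization with $\mathcal L>0$ whose logarithmic trajectory stays in $\Theta\times\Omega$,*
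$$\limsup_{T\to\infty}\frac1T\int_0^T\frac{V(\theta_t)}{\mathcal L(\theta_t,\omega_t)}\,dt\le\Gamma.\tag{2}$$
*If in addition $\mathcal L$ is convex in $\theta$ and $V$ has a minimizer $\theta_\star$, then*
$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T\sqrt{V(\theta_t)}\,dt\Big)^2\le\Gamma V^\star.\tag{3}$$
*If furthermore $V^\star=0$ and $V\ge\kappa\|\theta-\theta_\star\|^2$ on $\Theta$ for some $\kappa>0$, then*
$$\limsup_{t\to\infty}\tfrac1t\log\|\theta_t-\theta_\star\|\le-\alpha\kappa/\Gamma.\tag{4}$$

Inequality (2) needs no convexity. It says that the loss observed during training certifies the worst-case loss at most times.

To verify the assumption, write a divergence as $D(u,\delta)$, where $u\in\mathbb R^k$ is the teacher's output and $u+\delta$ is the student's. Call $D$ *regular* if it is smooth, nonnegative, vanishes exactly when $\delta=0$, and satisfies $\nabla_\delta^2D(u,0)\succ0$. The squared error is regular. So are both divergences of [Z+20], viewed as functions of the centered logits of $k+1$ classes. The squared error and $\mathrm{KL}(\text{teacher}\,\|\,\text{student})$ are also convex in $\delta$.

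**Lemma 4.6.** *Let $\varphi:\Omega\to\mathbb R^d$ be smooth, and suppose that $\varphi(\omega)$ and the range of $d\varphi(\omega)$ together span $\mathbb R^d$ for every $\omega$. Let $W(\theta)$ and $\mathcal R(\theta)\ge0$ be smooth, and let $D$ be regular. Then*
$$\mathcal L=D\big(W_\star\varphi(\omega),\,(W(\theta)-W_\star)\varphi(\omega)\big)+\mathcal R(\theta)$$
*satisfies Assumption 4.4 for every compact $\Theta$.*

Here $\varphi$ may be a nonlinear generator followed by frozen layers. The map $W(\theta)$ may include a pruning mask, trainable filter scales or a low-rank factorization.

**Corollary 4.7 (Softmax Layer).** *Let $D$ be regular and convex in $\delta$. For $x\in S^{d-1}$ and $0\le\lambda\le1$, let*
$$\mathcal L(W,x)=D(W_\star x,Ex)+\tfrac\lambda2\|W\|_F^2,\qquad \|W_\star\|_F\le\rho.$$
*There is a constant $C=C(D,k,\rho)$, independent of $d$ and $\lambda$, with the following property. For almost every initialization with $\|E_0\|_F\le\rho$, logarithmic ascent satisfies (3) with $\Gamma$ replaced by $C(1+\alpha/\beta)$. If $\lambda=0$, it also satisfies*
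$$\limsup_{t\to\infty}\tfrac1t\log\|E_t\|_F\le-\min(\alpha,\beta)/C .$$

In contrast with Theorem 4.3(c), the time-averaged worst-case loss in (3) is now $O(\lambda)$.

### 4.3 The Exact Rate

**Theorem 4.8 (Optimal Linear Convergence).** *Let $m=\min(\alpha r,2\beta)$. From every generic initialization, logarithmic ascent in (1) satisfies*
$$\|E_t\|_F\le\|E_0\|_F\exp\Big(-\frac{mt-\sqrt{mBt/p}}{k}\Big),\qquad \lim_{t\to\infty}\frac1t\log\|E_t\|_F=-\frac mk .$$
*Conversely, let $E_0$ have rank $k$. Against any generator whose second-moment matrices satisfy $\operatorname{tr}\Sigma_t\le r$, the student $\dot E=-\alpha E\Sigma_t$ has $\liminf_t\frac1t\log\|E_t\|_F\ge-\alpha r/k$.*

For $2\beta\ge\alpha r$, the gradient-trained generator is thus asymptotically as good as one that knows $E_t$ and chooses its inputs freely. Noise with the same energy has $\Sigma_t=(r/d)I$ and is slower by a factor $d/k$.

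Milder amplification is not enough. If $0\le\gamma F\le cF^s$ for some $s>0$, no trajectory of (1) with $N_0\neq0$ converges exponentially to the teacher (Appendix A.2). This covers the generator payoffs $\sqrt F$ and $\log(1+\sqrt F)$, with the student's update unchanged.

### 4.4 Alternating Steps

Let $r=1$, write $x$ for $G$, and take $\alpha\in(0,1)$ and $\beta>0$. One round is
$$x_{t+1}=\frac{x_t+\gamma_tE_t^\top E_tx_t}{\zeta_t},\qquad E_{t+1}=E_t(I-\alpha x_{t+1}x_{t+1}^\top),\tag{5}$$
where $\zeta_t$ normalizes $x_{t+1}$ to unit length. Plain ascent uses $\gamma_t=\beta$. Logarithmic ascent uses $\gamma_t=\beta/F_t$, with a factor 2 absorbed in $\beta$. Taking $j$ student steps on the same input, as in [Z+20], just replaces $\alpha$ by $1-(1-\alpha)^j$.

**Theorem 4.9.** *Fix any $\alpha\in(0,1)$, $\beta>0$ and a generic initialization.*

*(a) With plain ascent, $F_t\to0$ but $\inf_t\|E_t\|_F>0$.*

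*(b) With logarithmic ascent, for every $\varepsilon\in(0,1)$, we have $\|E_T\|_F\le\varepsilon\|E_0\|_F$ whenever*
$$T\ge C(\alpha,\beta)\big(k\log(1/\varepsilon)+k^2+B/k\big).$$

*(c) Every sequence of unit inputs has $\|E_T\|_F^2\ge k(\det H_0)^{1/k}(1-\alpha)^{2T/k}$.*

By (c), the order $k\log(1/\varepsilon)$ is optimal as $\varepsilon\to0$. The input dimension enters (b) only through $B$. If $E_0$ has singular values $s_j$ and right singular vectors $v_j$, then
$$|K_0|=\prod_j s_j|\langle v_j,x_0\rangle|\ \prod_{i<j}|s_i^2-s_j^2|.$$
For uniformly random $x_0$, the mean of $B/k$ is therefore $\frac12\log d+O(1)$ plus a term depending only on the $s_j$. Independent uniform inputs reduce $\mathbb E\|E_t\|_F^2$ only by the factor $1-(2\alpha-\alpha^2)/d$ per round.

## 5 Conclusion

A generator that ascends the discrepancy can stop at inputs that the student has already learned. In the settings above, ascending the logarithm removes this failure at every ratio of learning rates, and for a linear layer it can attain the best possible rate. Our results are theoretical and have three limits. Exposure is verified only for one trained layer. The discrete and exact-rate theorems concern the squared loss. The nonsmooth $\ell_1$ penalty and BinaryConnect updates of [Z+20] are not covered.

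## A Proofs for Plain Ascent

### A.1 Key Lemmas

**Lemma A.1.** *If $f\ge0$ has $\Lambda$-Lipschitz gradient on a complete Riemannian manifold, then $\|\nabla f\|^2\le2\Lambda f$. For smooth $f\ge0$ on $\mathbb R^n$, the same holds on any compact set, provided that $\Lambda$ bounds the gradient and Hessian on the 1-neighborhood of that set.*

*Proof.* Follow the geodesic with velocity $-\nabla f/\Lambda$ for unit time. The value at its endpoint is nonnegative and at most $f-\|\nabla f\|^2/(2\Lambda)$. ∎

**Lemma A.2.** *Along (1), for any gain $\gamma\ge0$,*
$$\dot H=-2\alpha RR^\top,\qquad \dot R=-\alpha R+\gamma NR,\qquad \dot N=-\gamma(NRR^\top+RR^\top N).$$
*Consequently,*
$$\dot h=-2\alpha F,\qquad \dot F\ge-2\alpha F,\qquad \tfrac d{dt}\operatorname{tr}N\ge-2\gamma F\operatorname{tr}N,\qquad \tfrac d{dt}\det N=-2\gamma F\det N.$$

*Proof.* Differentiate $H=EE^\top$, $R=EG$ and $N=H-RR^\top$. In $\dot N$, the terms containing $\alpha$ cancel. The consequences follow from $0\le\operatorname{tr}(R^\top NR)\le F\operatorname{tr}N$ and Jacobi's formula. ∎

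**Lemma A.3 (Krylov Determinant).** *Regard $K$ as a function of $(H,R)$. Then:*

1. *$K(H+cRR^\top,R)=K(H,R)$ for every scalar $c$.*
2. *$K(H,MRX)=\det M\,(\det X)^pK(H,R)$ whenever $M$ commutes with $H$.*
3. *$|K|\le h^{k(p-1)/2}F^{k/2}\le h^{kp/2}$.*

*Almost every initialization is generic, and along (1),*
$$\dot K=(\gamma h-\alpha k-p\gamma F)K.\tag{6}$$

*Proof.* By induction, $(H+cRR^\top)^jR$ equals $H^jR$ plus a sum of terms $H^iRX_{ij}$ with $i<j$. The two Krylov matrices therefore differ by unitriangular column operations, which proves item 1. For item 2, the Krylov matrix is multiplied by $M$ on the left and by $\operatorname{diag}(X,\dots,X)$ on the right. Item 3 is Hadamard's inequality, since each column of $H^jR$ has norm at most $h^j\sqrt F$.

For (6), write $\dot R=\gamma HR-R(\alpha I+\gamma R^\top R)$. By item 2, these two terms contribute $\gamma hK$ and $-p(\alpha r+\gamma F)K$. By item 1, $\dot H$ contributes nothing.

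Finally, $K$ and $\det N$ are real analytic on the connected manifold of pairs $(E,G)$, so it suffices to show that neither vanishes identically. Take $E$ diagonal with distinct positive entries. If the columns of $G$ are normalized indicators of the $r$ consecutive blocks of $p$ coordinates, then $K$ is a nonzero multiple of a product of nonzero Vandermonde determinants. If instead $G$ is orthogonal to the rows of $E$, then $N=H\succ0$. ∎

### A.2 Main Proofs

**Proof of Proposition 4.1.** Let $L$ be the Lipschitz constant. Lemma A.1, applied to $f-\inf f$, gives $\mu_2(\max f-f)\le L(f-\inf f)$. Letting $f$ approach its infimum gives $\max f=\inf f$. ∎

**Proof of Theorem 4.2.** By Lemma A.1 and the continuity of $\Lambda$, there are a neighborhood of $(\bar\theta,\bar\omega)$ and $c>0$ such that, in this neighborhood,
$$\dot{\mathcal L}=-\alpha\|\nabla_\theta\mathcal L\|^2+\beta\|\nabla_\omega\mathcal L\|^2\le-2(\alpha\mu_0-\beta\Lambda(\theta))\mathcal L\le-2c\mathcal L.$$
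The same lemma bounds the speed of the trajectory by $C\sqrt{\mathcal L}$. Its length before leaving the neighborhood is therefore at most $C\sqrt{\mathcal L_0}/c$. This bound tends to zero as the initial point approaches $(\bar\theta,\bar\omega)$. Nearby trajectories thus never leave, have finite length, and converge to zeros.

If $\mathcal L(\theta_\star,\cdot)\equiv0$, nonnegativity gives $\nabla_\theta\mathcal L(\theta_\star,\cdot)\equiv0$. Hence $\nabla_\omega^2\mathcal L$ and its first $\theta$-derivative vanish at $\theta_\star$, and Taylor's theorem gives the last claim. ∎

**Proof of Theorem 4.3.** (a) Lemma A.2 gives $\int_0^\infty F\le h_0/(2\alpha)$ and
$$h_t\ge\operatorname{tr}N_t\ge\operatorname{tr}N_0\,\exp\Big(-2\int_0^t\gamma F\Big).\tag{7}$$
Set $\gamma=\beta$. Inequality (7) also proves the remark in Section 4.3: exponential decay of $h\ge F$ would make $\int F^s$ finite, and $h$ would then be bounded away from zero.

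(b) The function $h$ decreases to a limit $h_\infty$. By (6),
$$\log|K_t/K_0|\ge(\beta h_\infty-\alpha k)t-p\beta h_0/(2\alpha).$$
Since $K$ is bounded, $h_\infty\le k\alpha/\beta$.

For sharpness, fix $\epsilon\in(0,1/2)$. Choose a generic initialization with
$$(1-2\epsilon)\tfrac\alpha\beta I\prec H_0\prec(1-\epsilon)\tfrac\alpha\beta I$$
and with $F_0$ arbitrarily small, which is possible because $d\ge k+r$. Since $N\preceq H\preceq H_0$, we have $\dot F\le-2\alpha\epsilon F$. Hence $h_\infty\ge h_0-F_0/\epsilon$. Let $F_0\to0$ and then $\epsilon\to0$.

(c) Rescale time so that $\alpha=1$, and let $\eta=\beta/\alpha$. Take $W_\star$ diagonal. The point $x=e_1$, $W=\frac{\sigma_1}{1+\lambda}e_1e_1^\top$ is an equilibrium. There $E$ is diagonal, with entries $-\epsilon,-\sigma_2,\dots,-\sigma_k$, where $\epsilon=\lambda\sigma_1/(1+\lambda)$.

For $j\ge2$, let $u_j,w_j,\xi_j$ be the perturbations of $W_{j1},W_{1j},x_j$. The linearization splits into blocks
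$$\dot u_j=-(1+\lambda)u_j+\sigma_j\xi_j,\qquad \dot w_j=-\lambda w_j+\epsilon\xi_j,\qquad \dot\xi_j=\eta\big[(\sigma_j^2-\epsilon^2)\xi_j-\sigma_ju_j-\epsilon w_j\big].$$
For $j>k$, set $\sigma_j=0$ and treat $u_j$ as a dummy variable. All remaining coordinates decay at rate $\lambda$ or $1+\lambda$.

Put $s=\eta\sigma_j^2<1/2$. If $z$ is an eigenvalue of a block, then $y=z+\lambda$ solves
$$(y-\lambda)y(y+1)-sy^2+\eta\epsilon^2(y+1)^2=0.$$
As $\lambda\to0$, one eigenvalue tends to $s-1<0$. Substituting $y=\lambda(1+v)$ and dividing by $\lambda^2$ shows that the other two are $z=\lambda v$, where $v$ tends to the roots of
$$(1-s)v^2+(1-2s)v+\eta(\sigma_1^2-\sigma_j^2).$$
All three coefficients are positive, so both roots have negative real part. ∎

## B Proofs for Logarithmic Ascent

### B.1 Key Lemmas

**Proof of Lemma 4.6.** Write $E=W(\theta)-W_\star$ and $\delta=E\varphi$. On the relevant compact set, regularity gives $c_1|\delta|^2\le D\le c_2|\delta|^2$. Since $D$ and $D_\delta$ vanish at $\delta=0$ for every $u$, Taylor's theorem gives
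$$D_u,\ D_{uu}=O(|\delta|^2),\qquad D_\delta,\ D_{u\delta}=O(|\delta|),\qquad D_{\delta\delta}\succeq(c_3-O(|\delta|))I,$$
with $c_1,c_2,c_3>0$. Let $\partial_i$ be an orthonormal frame at $\omega$. The chain rule and the boundedness of $E$ give
$$\Delta_\omega D\ge c_3\sum_i|E\partial_i\varphi|^2-C|\delta|\,\|E\|_F-C|\delta|^2.$$
By the spanning hypothesis and compactness, $\sum_i|E\partial_i\varphi|^2+|\delta|^2\ge c_4\|E\|_F^2$ for some $c_4>0$. Young's inequality then yields
$$\Delta_\omega D\ge\tfrac12c_3c_4\|E\|_F^2-C'|\delta|^2\ge\mu\max_\omega D-\nu D$$
for some $\nu\ge\mu>0$. Since $\mathcal R\ge0$ does not depend on $\omega$, the right side is at least $\mu V-\nu\mathcal L$. ∎

**Lemma B.1 (Volume Expansion).** *Let $v$ be the vector field of logarithmic ascent. Under Assumption 4.4, wherever $\mathcal L>0$ in $\Theta\times\Omega$,*
$$\frac{\operatorname{div}(\mathcal Lv)}{\mathcal L}\ge\beta\mu\Big(\frac V{\mathcal L}-\Gamma\Big).$$

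*Proof.* We have $\mathcal Lv=(-\alpha\mathcal L\nabla_\theta\mathcal L,\ \beta\nabla_\omega\mathcal L)$. Hence
$$\operatorname{div}(\mathcal Lv)=-\alpha\big(\mathcal L\Delta_\theta\mathcal L+\|\nabla_\theta\mathcal L\|^2\big)+\beta\Delta_\omega\mathcal L\ge\beta\mu V-(\alpha\ell+\beta\nu)\mathcal L.\qquad∎$$

### B.2 Main Proofs

**Proof of Theorem 4.5.** In $\Theta\times\Omega$, Lemma A.1 gives $\dot{\mathcal L}\ge-\alpha\|\nabla_\theta\mathcal L\|^2\ge-C\mathcal L$. Trajectories therefore never reach $\mathcal L=0$. The time-$T$ map $\Phi_T$ is a diffeomorphism from its open domain onto its image.

Let $U$ be the Borel set of initializations in the statement, and let $d\mathfrak m=\mathcal L\,d\theta\,d\omega$. This measure is finite on $\Theta\times\Omega$, and on $U$ it has the same null sets as volume. Define
$$J_T=\beta\mu\int_0^T\Big(\frac{V(\theta_t)}{\mathcal L(\theta_t,\omega_t)}-\Gamma\Big)dt .$$
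Liouville's formula and Lemma B.1 give
$$\int_Ue^{J_T}d\mathfrak m\le\mathfrak m(\Phi_TU)\le\mathfrak m(\Theta\times\Omega).$$
By Markov's inequality, $\mathfrak m\{J_T>2\log T\}=O(T^{-2})$. The Borel–Cantelli lemma gives (2) along integer $T$. Since $V/\mathcal L\ge0$, it holds along real $T$ as well.

Under convexity,
$$\tfrac d{dt}\tfrac12\|\theta-\theta_\star\|^2\le-\alpha\big(\mathcal L(\theta,\omega)-\mathcal L(\theta_\star,\omega)\big)\le-\alpha(\mathcal L-V^\star).\tag{8}$$
Thus $\limsup\frac1T\int_0^T\mathcal L\le V^\star$. Now (3) follows from (2) and the Cauchy–Schwarz inequality $(\int\sqrt V)^2\le\int(V/\mathcal L)\int\mathcal L$.

If $V^\star=0$, then (8) gives $\frac d{dt}\log\|\theta-\theta_\star\|\le-\alpha\kappa\mathcal L/V$. Together with $\int_0^T\mathcal L/V\ge T^2/\int_0^TV/\mathcal L$, this proves (4). ∎

**Proof of Corollary 4.7.** Convexity gives $\langle D_\delta,\delta\rangle\ge0$, so
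$$\tfrac d{dt}\tfrac12\|E\|_F^2\le-\alpha\lambda\|E\|_F(\|E\|_F-\rho).$$
Hence the ball $\Theta=\{\|E\|_F\le\rho\}$ is invariant. Lemma 4.6 applies with $\varphi(x)=x$, and $V\ge c_1\|E\|_F^2/k$ on $\Theta$. For $d\le2k+1$, the constants $\mu,\nu,\ell,\kappa$ can be chosen to depend only on $D,k,\rho$. Theorem 4.5 then gives the claim.

Now let $d>2k+1$. Choose a $k$-dimensional subspace $\mathcal U$ containing the rows of $W_\star$. The flow preserves any subspace that contains $\mathcal U$, the rows of $W_0$ and $x_0$. We may choose one of dimension $2k+1$.

Restricting to this subspace does not change $V$. Indeed, $D$ depends only on the projection of $x$ onto the span of the rows of $W$ and $W_\star$. That span has dimension at most $2k$, so every such projection is attained by a unit vector of the subspace. The restriction does not change $V^\star$ either. The convex function $V$ is invariant under reflection across $\mathcal U$, so it has a minimizer with rows in $\mathcal U$.

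It remains to transfer the exceptional set. Represent $x_0$ by any nonzero vector in its direction. Stack this vector with $W_0$, and split the resulting matrix along $\mathcal U\oplus\mathcal U^\perp$ as $(X,Y)$, where $Y\in\mathbb R^{(k+1)\times(d-k)}$. By rotation invariance, whether the conclusion holds depends only on $(X,YY^\top)$, in the same way for all $d\ge2k+1$. For these $d$, the Wishart density shows that the image of Lebesgue measure under $Y\mapsto YY^\top$ has the same null sets as Lebesgue measure on positive definite matrices. The exceptional set is therefore null in every such dimension. ∎

**Proof of Theorem 4.8.** Since $K_0\neq0$, we have $F_0>0$. Lemma A.2 keeps $F$ positive, so the solution exists for all time. Put $a=\alpha r$, $b=2\beta$ and
$$S=\tfrac12\log(h_0/h_t)=\alpha\int_0^tF/h.$$
With $\gamma=b/F$, identity (6) reads $\frac d{dt}\log|K|=bh/F-p(a+b)$. Item 3 of Lemma A.3 gives $\log|K_t/K_0|\le B-kpS$. Hence
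$$b\int_0^th/F\le p(a+b)t-kpS+B.$$
By Cauchy–Schwarz, $\int_0^th/F\ge\alpha t^2/S$. In terms of $\sigma=kS/t>0$, these two inequalities give
$$\frac{ab}\sigma+\sigma\le a+b+\frac B{pt},\qquad\text{that is,}\qquad(a-\sigma)(b-\sigma)\le\frac{\sigma B}{pt}.$$
If $\sigma<m$, then $(m-\sigma)^2\le mB/(pt)$. In all cases $\sigma\ge m-\sqrt{mB/(pt)}$, which is the stated upper bound.

For the lower bounds, let $\Pi=E^\top H^{-1}E$, an orthogonal projection. Against any generator with $\operatorname{tr}\Sigma_t\le r$,
$$\tfrac d{dt}\log\det H=-2\alpha\operatorname{tr}(\Pi\Sigma_t)\ge-2\alpha r.$$
Since $h\ge k(\det H)^{1/k}$, this proves the converse statement. It applies in particular to $\Sigma_t=P_t$. Lemma A.2 also gives $\det N_t=e^{-2bt}\det N_0$, and $h\ge k(\det N)^{1/k}$. The exponent is therefore exactly $\min(a,b)/k$. ∎

**Proof of Theorem 4.9.** Put $a=(1-\alpha)^{-2}-1$. Direct calculation from (5) gives
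$$R_{t+1}=\frac{1-\alpha}{\zeta_t}(I+\gamma_tH_t)R_t,\qquad H_{t+1}=H_t-aR_{t+1}R_{t+1}^\top,\tag{9}$$
and $\zeta_t^2=1+2\gamma_tF_t+\gamma_t^2R_t^\top H_tR_t$. Let $\Pi_t$ be the projection onto the row space of $E_t$.

(c) For any unit input $x_{t+1}$,
$$\det H_{t+1}=\det H_t\,\big(1-(2\alpha-\alpha^2)x_{t+1}^\top\Pi_tx_{t+1}\big)\ge(1-\alpha)^2\det H_t.$$
Now apply $h\ge k(\det H)^{1/k}$.

(a) By (9), $\sum_tF_t\le F_0+h_0/a$, so $F_t\to0$. We have $\det N=\det H\cdot|(I-\Pi)x|^2$. The generator's step divides $(I-\Pi)x$ by $\zeta_t$, and the student's step leaves $N$ unchanged. Hence $\det N_{t+1}=\det N_t/\zeta_t^2$. Since $\zeta_t^2\le1+(2\beta+\beta^2h_0)F_t$, the determinant stays bounded away from zero, and so does $h_t$.

(b) Put $b=\log\frac{1+\beta}{1-\alpha}$ and $q_t=R_t^\top H_tR_t/F_t^2\ge1$.

*Step 1: the normalizers are bounded on average.* We have
$$\zeta_t^2=1+2\beta+\beta^2q_t\le(1+\beta)(1+\beta q_t).$$
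Cauchy–Schwarz gives $|(I+\gamma_tH_t)R_t|\ge\sqrt{F_t}(1+\beta q_t)$. So (9) implies $F_{t+1}\ge e^{-2b}\zeta_t^2F_t$, and in particular $F_t$ stays positive. Item 3 of Lemma A.3 gives $\log(h_0/F_0)\le2B/k$. Telescoping and using $F_T\le h_0$, we obtain
$$\sum_{t<T}\log\zeta_t^2\le2bT+2B/k.\tag{10}$$

*Step 2: the generator sees part of the error.* By (9) and Lemma A.3,
$$K_{t+1}=(1-\alpha)^k\zeta_t^{-k}\det(I+\gamma_tH_t)\,K_t.$$
Also $\det(I+\gamma_tH_t)\ge1+\beta h_t/F_t$ and $\log|K_T/K_0|\le B$. Combining these facts with (10) gives
$$\sum_{t<T}\log(1+\beta h_t/F_t)\le2bkT+2B.\tag{11}$$

*Step 3: many rounds make progress.* Let $T\ge B/(bk)$. The sums in (10) and (11) have nonnegative terms and are at most $4bT$ and $4bkT$. So at least $T/2$ indices $t<T$ satisfy both $\log\zeta_t^2\le16b$ and $\log(1+\beta h_t/F_t)\le16bk$. At these indices,
$$q_t\le Q:=e^{16b}/\beta^2,\qquad F_t\ge\tau:=\beta e^{-16bk}h_T>0.$$
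For each such $t\ge1$, the matrix determinant lemma and Cauchy–Schwarz give
$$\frac{\det(H_{t-1}+\tau I)}{\det(H_t+\tau I)}=1+aR_t^\top(H_t+\tau I)^{-1}R_t\ge1+\frac a{q_t+\tau/F_t}\ge1+\frac a{Q+1}=:e^c.$$
The constant $c>0$ depends only on $\alpha$ and $\beta$. At every other index the ratio is at least 1. Multiplying the ratios gives
$$c\,(T/2-1)\le k\log(1+h_0/\tau)\le k\Big[\log\frac{h_0}{h_T}+16bk+\log\Big(1+\frac1\beta\Big)\Big].$$
Hence $\log(h_0/h_T)\ge2\log(1/\varepsilon)$ once $T\ge C(\alpha,\beta)\big(k\log(1/\varepsilon)+k^2+B/k\big)$. ∎
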